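# A Short Proof of the Error Bounds for Multitaper Estimation of the Evolutionary Spectra

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we give a short and self-contained proof of the bias/variance/resolution tradeoff of Xiang, Ding, and Tarokh for the multitaper estimate of Priestley's evolutionary spectral density. A single triangle inequality controls both the mean and the variance, which removes the fourth-moment expansions of the original argument. The spectral leakage is bounded by comparing the Slepian tapers with complex exponentials, which replaces the concentration theorem of Abreu and Romero by a harmonic sum. The resulting bounds have explicit constants, and the non-stationarity term in the mean squared error improves to its square. We also show that a smoothness hypothesis, left implicit in the original bias bound, cannot be omitted.

*Index Terms*—Evolutionary spectra, multitaper method, semi-stationary processes, spectral leakage.

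## I. INTRODUCTION

Many observed signals have a frequency content that drifts over time. Priestley's *evolutionary spectra* [1] describe such signals by letting the amplitude of each frequency vary slowly, and Dahlhaus's *locally stationary processes* [2] give an asymptotic counterpart. In either framework, a long window improves the frequency resolution but averages over a changing spectrum.

Xiang, Ding, and Tarokh [3] quantified this tradeoff for Thomson's *multitaper method* [4]. For $K$ tapers of length $N$ and resolution $W$, they bound the mean squared error (MSE) by

$$O\left(\left(\frac{\log N}{K}\right)^2+W^4+\frac1K+\frac{B_g^{(K)}}{B_X}\right),\tag{1}$$

where the last ratio compares the width of the tapers with the time scale of the process. Their proof has two substantial parts. The variance is obtained by expanding the covariance of each pair of tapered periodograms into fourfold sums and approximating these sums. The bias is obtained from a theorem of Abreu and Romero [5], which states that the averaged spectral window is close in $L^1$ to an ideal band-pass filter.

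The work closest to ours concerns this second part. The proof in [5] uses an approximation lemma for functions of bounded variation, the traces of the prolate matrix and of its square, and a splitting of the eigenvalue sum. The traces can also be computed from the matrix entries [6], and the theorem extends to general domains [7]. For stationary processes, Karnik, Romberg, and Davenport [8] bound the bias directly by the out-of-band energy of the tapers, which they control through estimates on individual eigenvalues [9]. In each case one has to show that the eigenvalues cluster near $0$ and $1$.

In this work, we need neither the covariance expansions nor a prior clustering estimate. The Slepian tapers minimize the out-of-band energy, so they leak no more than $K$ plain complex exponentials, whose leakage is an elementary integral. The variance is controlled by the second moment of one linear combination of the tapers, so it follows from the same inequality as the mean.

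Several ingredients come from earlier work. Freezing the amplitude across the window is Priestley's idea, and the time-domain form that we use is that of [3, Lemma 1]. The extremal principle is due to Ky Fan [10], and the resulting optimality of the Slepian subspace is well known (see [8, Section 2.2]). Modulated test vectors are used to bound single eigenvalues in [6], and Slepian and Fourier subspaces are compared for computational purposes in [11]. The order $\log K$ of the total leakage is known [9]; only our derivation differs. For stationary processes, the $O(1/K)$ variance bound is in [12], and operator-norm bounds for Gaussian quadratic forms are standard (see, e.g., [13]).

Section II recalls the framework and Section III states the results. Section IV treats a single window, and Section V completes the proofs. The Appendix, which the proofs do not use, discusses the smoothness hypothesis.

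### A. Notation

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. Functions of frequency are $2\pi$-periodic, and integrals without limits are over $[-\pi,\pi]$. Throughout, $N$ is odd, $I\triangleq\{u\in\mathbb Z:|u|\le (N-1)/2\}$, and

$$2\pi/N<W<\pi,\qquad K=\lfloor NW/\pi\rfloor,$$

so that $2\le K<N$.

## II. EVOLUTIONARY SPECTRA FRAMEWORK

### A. Semi-Stationary Processes

As in [1], [3], consider a zero-mean process

$$X(u)=\int A_u(\lambda)e^{i\lambda u}\,dZ(\lambda),\qquad u\in\mathbb Z,\tag{2}$$

where $Z$ has orthogonal increments, $\mathsf E|dZ|^2=d\mu$, and $\mu$ is absolutely continuous. The amplitudes are normalized by $A_0\equiv1$, so the total mass of $\mu$ is $\sigma^2\triangleq\mathsf E|X(0)|^2$. The *evolutionary spectral density* is $f_t=|A_t|^2\,d\mu/d\lambda$.

We take (2) to be the natural representation, with *characteristic width* $B_X\in(0,\infty]$. The only property of it that we use is that, for every $\lambda$,

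$$A_u(\lambda)=\frac1{2\pi}\int e^{iuv}H_\lambda(v)\,dv,\qquad \int|v||H_\lambda(v)|\,dv\le\frac1{B_X}.\tag{3}$$

Here $H_\lambda(v)\,dv$ may be a finite complex measure. Stationary processes have $B_X=\infty$.

### B. Windows and Slepian Tapers

Equip $\mathbb C^I$ with the inner product $\langle g,h\rangle=2\pi\sum_u g(u)\overline{h(u)}$. A *window* is a unit vector $g$ of this space. Its transform, width, and *leakage* are

$$G(\lambda)=\sum_{u\in I}g(u)e^{-i\lambda u},\qquad B_g=\sum_{u\in I}|u||g(u)|,\qquad L(g)=\int_W^{2\pi-W}|G(\lambda)|^2d\lambda.$$

By Parseval's identity, $|G|^2$ is a probability density on $[-\pi,\pi]$.

Expanding the square gives $L(g)=\langle(\mathrm{Id}-S)g,g\rangle$, where $S$ is the prolate matrix, with entries $\sin(W(u-u'))/(\pi(u-u'))$ and diagonal $W/\pi$. The *Slepian tapers* $g_0,\dots,g_{N-1}$ [14] are its real orthonormal eigenvectors, ordered by decreasing eigenvalue. Equivalently, they diagonalize $L$, and $L(g_0)\le\dots\le L(g_{N-1})$.

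## III. STATEMENTS OF THE MAIN RESULTS

Fix a frequency $w$ and a time $t$ such that $t+I$ lies inside the sample record. For a window $g$, let

$$U(g)=\sum_{u\in I}g(u)X(t+u)e^{-iw(t+u)}.$$

The multitaper estimate and its spectral window are

$$\hat f_t^K(w)=\frac1K\sum_{k=0}^{K-1}|U(g_k)|^2,\qquad \rho_K=\frac1K\sum_{k=0}^{K-1}|G_k|^2.$$

Since the tapers are real, $\rho_K$ is an even probability density. Put

$$B_g^{(K)}\triangleq\max_{k<K}B_{g_k},\qquad \epsilon\triangleq\frac{\sigma B_g^{(K)}}{2\pi B_X},\qquad M\triangleq\sup_\lambda f_t(\lambda).$$

The explicit inequalities below hold for every $\epsilon$. The $O(\cdot)$ forms assume $B_g^{(K)}\le B_X$; in [3] this ratio is assumed to be sufficiently small. The implied constants depend only on $\sigma$, $M$, and, where it appears, the constant $M_2$ of Theorem 2.

*Theorem 1:* Let $m\triangleq\int\rho_K(w-\lambda)f_t(\lambda)\,d\lambda$. Then

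$$\big|\mathsf E[\hat f_t^K(w)]-m\big|\le2\epsilon\sqrt m+\epsilon^2.$$

Since $m\le M$, the right side is $O(B_g^{(K)}/B_X)$ when $M<\infty$.

To state the bias bound, let

$$D(\lambda)\triangleq\frac{f_t(w+\lambda)+f_t(w-\lambda)}2-f_t(w),\qquad\Delta\triangleq\sup_{|\lambda|\le W}|D(\lambda)|.$$

*Theorem 2:* If $M<\infty$, then

$$\big|\mathrm{Bias}(\hat f_t^K(w))\big|\le\frac{M\log K}{K}+\Delta+2\epsilon\sqrt M+\epsilon^2.$$

If also $|f_t''|\le M_2$ on $[w-W,w+W]$, then

$$\big|\mathrm{Bias}(\hat f_t^K(w))\big|=O\left(\frac{\log K}{K}+W^2+\frac{B_g^{(K)}}{B_X}\right).$$

*Theorem 3:* If $M<\infty$ and $\{X(u)\}$ is a normal process, then

$$\mathrm{Var}(\hat f_t^K(w))\le2\big(\sqrt{M/K}+\epsilon\big)^2\big(\sqrt M+\epsilon\big)^2=O\left(\frac1K+\Big(\frac{B_g^{(K)}}{B_X}\Big)^2\right).$$

*Corollary 1:* Under all the assumptions of Theorems 2 and 3,

$$\mathrm{MSE}(\hat f_t^K(w))=O\left(W^4+\frac1K+\Big(\frac{B_g^{(K)}}{B_X}\Big)^2\right).$$

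In particular, (1) holds.

*Remark 1:* These statements are numbered as their counterparts in [3], and they make two points explicit.

First, [3] lists only the boundedness of $f_t$ as a hypothesis for the bias and the MSE. Its proof then bounds the error of averaging $f_t$ over $[w-W,w+W]$ by a multiple of $W^2$, a step for which [5] assumes $f_t\in C^2$. The Appendix shows that both bounds are false under boundedness alone. It also shows that our argument covers every density for which that step is valid.

Second, the error in Theorem 1 depends on $m$. The constant in the proof of [3, Proposition 2] likewise contains $\int|G(w-\lambda)|^2f_t(\lambda)\,d\lambda$. There it is bounded by $\int f_t$, which is not valid in general because $|G|$ may exceed $1$.

The proofs rest on two lemmas. Lemma 1 computes the second moment of $U(g)$ for an arbitrary window. Applied to each taper it gives Theorem 1, and applied to one combination of the tapers it gives Theorem 3. Lemma 2 bounds the leakage and gives Theorem 2.

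## IV. ESTIMATE BASED ON A SINGLE WINDOW

We compare root mean squares, so that no cross terms arise.

*Lemma 1:* For every window $g$,

$$\left|\big(\mathsf E|U(g)|^2\big)^{1/2}-\Big(\int|G(w-\lambda)|^2f_t(\lambda)\,d\lambda\Big)^{1/2}\right|\le\frac{\sigma B_g}{2\pi B_X}.$$

*Proof:* By (2) and the orthogonality of the increments, the two square roots are the $L^2(\mu)$ norms of

$$a(\lambda)=\sum_{u\in I}g(u)A_{t+u}(\lambda)e^{-i(w-\lambda)u}\quad\text{and}\quad b(\lambda)=\sum_{u\in I}g(u)A_t(\lambda)e^{-i(w-\lambda)u}.$$

From (3) and $|e^{iuv}-1|\le|uv|$, we have $|A_{t+u}-A_t|\le|u|/(2\pi B_X)$. Hence $|a-b|\le B_g/(2\pi B_X)$ pointwise. Since $\mu$ has mass $\sigma^2$, the triangle inequality gives the claim. ∎

## V. ESTIMATE BASED ON THE MULTITAPER METHOD

### A. Leakage of the Slepian Tapers

*Lemma 2:* $\displaystyle\int_{W<|\lambda|\le\pi}\rho_K(\lambda)\,d\lambda=\frac1K\sum_{k=0}^{K-1}L(g_k)\le\frac{\log K}K.$

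*Proof:* For $0\le j<K$, take the exponentials

$$e_j(u)=\frac{e^{i\theta_ju}}{\sqrt{2\pi N}},\qquad\theta_j=\frac{(2j+1-K)\pi}N.$$

They are orthonormal because their frequencies are spaced $2\pi/N$ apart. By Bessel's inequality and Parseval's identity, the weights $p_k=\sum_j|\langle e_j,g_k\rangle|^2$, $0\le k<N$, lie in $[0,1]$ and sum to $K$. Since $L(g_k)$ is nondecreasing in $k$, we obtain Ky Fan's inequality

$$\sum_{k=0}^{K-1}L(g_k)\le\sum_{k=0}^{N-1}p_kL(g_k)=\sum_{j=0}^{K-1}L(e_j).$$

The transform of $e_j$ is a geometric sum, and $|\theta_j|<W<\pi$. Thus

$$L(e_j)\le\int_W^{2\pi-W}\frac{d\lambda}{2\pi N\sin^2\frac{\lambda-\theta_j}2}=\frac1{\pi N}\left(\cot\frac{W-\theta_j}2+\cot\frac{W+\theta_j}2\right).$$

Summing over $j$,

$$\sum_{j=0}^{K-1}L(e_j)\overset{(a)}{\le}\frac4{\pi N}\sum_{j=0}^{K-1}\frac1{W+\theta_j}\overset{(b)}{\le}\frac4{\pi^2}\sum_{j=0}^{K-1}\frac1{2j+1}\overset{(c)}{\le}\log K,$$

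where $(a)$ uses $\cot x\le1/x$ on $(0,\pi)$ and the symmetry of the $\theta_j$ about $0$, $(b)$ uses $W\ge K\pi/N$, and $(c)$ holds because the last sum is at most $1+\ln K\le2\log K$. ∎

### B. Mean, Bias, and Variance of the Estimate

*Proof of Theorem 1:* For each of $g_0,\dots,g_{K-1}$, the two square roots in Lemma 1 differ by at most $\epsilon$. By the triangle inequality in $\mathbb R^K$, so do their root mean squares over $k$:

$$\Big|\big(\mathsf E[\hat f_t^K(w)]\big)^{1/2}-\sqrt m\Big|\le\epsilon.\tag{4}$$

Multiplying by the sum of the two roots, which is at most $2\sqrt m+\epsilon$, gives the claim. ∎

*Proof of Theorem 2:* Since $\rho_K$ is an even probability density, $m-f_t(w)=\int\rho_K(\lambda)D(\lambda)\,d\lambda$. We have $|D|\le\Delta$ on $[-W,W]$ and $|D|\le M$ everywhere, so Lemma 2 gives

$$|m-f_t(w)|\le\Delta+\frac{M\log K}K.$$

Adding the error from Theorem 1 proves the first claim. For the second, Taylor's theorem gives $\Delta\le M_2W^2/2$. ∎

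*Proof of Theorem 3:* View $(U(g_0),\dots,U(g_{K-1}))$ as a centered normal vector in $\mathbb R^{2K}$, with covariance eigenvalues $s_1\ge\dots\ge s_{2K}\ge0$. Its squared length $K\hat f_t^K(w)$ is distributed as $\sum_js_j\xi_j^2$, with the $\xi_j$ independent standard normal. Hence

$$\mathrm{Var}(\hat f_t^K(w))=\frac2{K^2}\sum_js_j^2\le\frac{2s_1}{K^2}\sum_js_j=\frac{2s_1}K\,\mathsf E[\hat f_t^K(w)].\tag{5}$$

The eigenvalue $s_1$ is the variance of $\mathrm{Re}\sum_kc_kU(g_k)$ for some $c\in\mathbb C^K$ with $\sum_k|c_k|^2=1$. By linearity, this variable is $\mathrm{Re}\,U(g)$ for $g=\sum_kc_kg_k$. Now $g$ is a window, and

$$B_g\le\sum_k|c_k|B_{g_k}\le\sqrt K\,B_g^{(K)}.$$

Lemma 1 therefore gives $s_1\le\mathsf E|U(g)|^2\le(\sqrt M+\sqrt K\epsilon)^2$. Also, (4) gives $\mathsf E[\hat f_t^K(w)]\le(\sqrt M+\epsilon)^2$. Substitute both bounds into (5). ∎

*Proof of Corollary 1:* Add the squared bias to the variance, and note that $(\log K/K)^2=O(1/K)$. ∎

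## VI. CONCLUDING REMARKS

In this work, we derived the bias/variance/resolution tradeoff of [3] from a triangle inequality and a comparison with complex exponentials. The argument also shows which property each bound depends on. Theorems 1 and 3 use only the orthonormality of the tapers. Theorem 2 uses in addition that they are real and that their total leakage is small. The same MSE bound therefore holds for any $K$ real orthonormal tapers whose total leakage is $O(\sqrt K)$.

## APPENDIX
## ON THE SMOOTHNESS HYPOTHESIS

Bessel's inequality, applied to the vector $u\mapsto e^{i\lambda u}$, gives

$$\rho_K(\lambda)\le\frac N{2\pi K}\le\frac1W,\tag{6}$$

where the last step uses $K\ge NW/(2\pi)$.

*1) Boundedness is not enough:* Let $X$ be the stationary normal process with density $f(\lambda)=|\lambda|$ on $[-\pi,\pi]$, and let $w=0$. Then $\epsilon=0$, and the bias is $\int|\lambda|\rho_K(\lambda)\,d\lambda$. By (6), $\rho_K$ puts mass at most $1/2$ on $[-W/4,W/4]$, so the bias is at least $W/8$.

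For $W=N^{-1/5}$, the bias is thus at least $N^{-1/5}/8$ and the MSE is at least $N^{-2/5}/64$. Without a smoothness hypothesis, the bounds of [3] would give $O(N^{-2/5})$ and $O(N^{-4/5})$, respectively.

*2) The condition used in [3] is enough:* Let $r=(2W)^{-1}\mathbf 1_{[-W,W]}$. Both $\rho_K$ and $r$ are probability densities, so Lemma 2 and (6) give

$$\frac12\|\rho_K-r\|_1=\int(\rho_K-r)_+\le\frac{\log K}K+\left(\frac{NW}{\pi K}-1\right)\le\frac{1+\log K}K.$$

This recovers the theorem of Abreu and Romero [5]. Since $0\le f_t\le M$, it also gives

$$|m-f_t(w)|\le\frac{M(1+\log K)}K+\left|\frac1{2W}\int_{-W}^Wf_t(w-\lambda)\,d\lambda-f_t(w)\right|.$$

Hence the $O(\cdot)$ bounds of Theorem 2 and Corollary 1 hold whenever the last term is $O(W^2)$, which is exactly what the proof in [3] requires.
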